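\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Exact learning curves for fast multitask Gaussian processes,\\ with application to information transfer between simulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
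Multitask Gaussian processes (MTGPs) emulate several related simulators at once. With noise-free simulators, tasks must be run at different inputs if they are to inform one another, and recent fast MTGPs achieve this by shifting a digital net differently for each task. We determine how much information is transferred. Ashton and Sollich proposed a mean-field formula for the error of each task, which without noise is wrong already for Brownian motion. We prove that it is asymptotically exact whenever the kernel spectrum decays polynomially and has small additive energy. This covers the standard periodic and Walsh product kernels in every fixed dimension $d\ge2$, and extends to product Mat\'ern kernels of half-integer order and to the Brownian sheet. The result holds for $N$ independent uniform points. For Walsh kernels it also holds for $S$ random shifts of one random digital net when $S/\log N\to\infty$. Exact inference in $N(\log N)^{2+o(1)}$ work therefore loses nothing against independent points, even in the leading constant, and for smooth kernels order $\log N$ shifts are necessary. If the eigenvalues vary regularly with index $-p$, then $T$ equally sampled, equicorrelated tasks with correlation matrix $R$ multiply each other's mean squared error by $(T^{-1}\tr R^{1/p})^p$ in the limit. We also obtain the optimal allocation of samples to tasks, and the exact error for misspecified models and deterministic simulators.
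\end{abstract}

\section{Introduction}\label{sec:intro}

Expensive computer experiments often come in families, such as one physical system under several modeling assumptions. A multitask Gaussian process (MTGP; \cite{bonilla}) builds a joint surrogate for the $T$ members of the family (the ``tasks''), usually with a covariance $R\otimes Q$ formed from a task matrix $R$ and an input kernel $Q$. If noise-free tasks share one design, the joint surrogate predicts exactly as $T$ separate ones do \cite{bonilla}. Sorokin, Robbe, Liu, Mak and Hickernell \cite{source} made different designs affordable. They give each task its own shift of a lattice or digital net, and fit the model exactly using fast transforms. Their experiments show a gain over single-task models. This raises two questions: how large is the gain, and what accuracy is given up by using structured points?

Both questions concern the \emph{learning curve}, the average posterior variance as a function of the sample sizes $N_1,\dots,N_T$. Extending the single-task work of Sollich \cite{sollich}, Ashton and Sollich \cite{ashton} derived a mean-field approximation for independent and identically distributed (IID) inputs. Without noise, it predicts errors $\eps_1,\dots,\eps_T$ that solve
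\begin{equation}\label{eq:AS}
\eps_t=\sum_k\Big[\big(\lambda_k^{-1}R^{-1}+\diag(N_1/\eps_1,\dots,N_T/\eps_T)\big)^{-1}\Big]_{tt},
\end{equation}
where $\lambda_k$ are the eigenvalues of $Q$. The derivation replaces the sum of the noise variance and the posterior variance at a random point by its mean. This is natural when the noise dominates. Without noise it can fail: for Brownian motion observed at $N$ IID uniform points, the error is asymptotically $1/(3N)$, whereas \eqref{eq:AS} gives $1/(4N)$. Rigorous single-task versions \cite{cheng,misiakiewicz} assume that quadratic forms in the eigenfunctions concentrate, which is typical of high-dimensional inputs. For two tasks, upper and lower bounds are given in \cite{chai}.

For the product kernels of computer experiments, the approximation literature supplies optimal \emph{orders} of convergence, both on average \cite{wozniakowski,ritter} and in the worst case \cite{dku,knu,dung}. A single lattice falls short of the optimal exponent \cite{bkuv}, and polylogarithmically many shifts of it restore that exponent \cite{cdg}. Such results cannot detect information transfer, because a fixed nonsingular $R$ changes the error by only a constant factor. The leading constant is needed. To our knowledge it has not been found for noise-free IID sampling of these kernels in dimension $d\ge2$, even for one task.

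\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
design & computations & error of task $t$\\
\midrule
IID points & $N^3$ & $(1+o(1))\,\eps_t$\\
shifted nets, $S\le c\log_2N$ & $NS\log N$ & $\ge N^{c'}\eps_t$ if $p>2$\\
shifted nets, $S/\log N\to\infty$ & $NS^2$ & $(1+o(1))\,\eps_t$\\
\bottomrule
\end{tabular}
\caption{Cost and average posterior variance for Walsh product kernels with eigenvalue exponent $p$, for fixed $T$ and $d\ge2$. Here $N$ and $S$ are the total numbers of points and shifts, and $c,c'>0$ depend on $p$. See Theorem~\ref{thm:main} and Proposition~\ref{prop:few}.}
\label{table}
\end{table}

In this work, we prove that \eqref{eq:AS} is asymptotically exact for product kernels in every fixed dimension $d\ge2$. The posterior variance itself becomes constant over the domain, so the mean-field step is valid. The same limit holds for shifted digital nets, provided that slightly more than $\log N$ shifts are used in total; see Table~\ref{table}. We deduce closed forms for the gain from transfer and for the best allocation of samples. We also treat non-separable covariances and model mismatch, two extensions left open in \cite{ashton}.

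The mechanism is that fluctuations of the posterior variance are controlled by the additive energy of the dominant frequencies. An interval has energy of the maximal order, while a hyperbolic cross does not. The Marchenko--Pastur law was previously found for random Fourier matrices as the dimension grows \cite{nordio}, and for matrices of random codewords when the dual code has no words of weight at most four \cite{xia}. Our proof uses the leave-one-out method of random matrix theory \cite{silverstein}, a concavity argument from the analysis of randomly pivoted Cholesky \cite{rpc}, a potential function from linear hashing \cite{jkz}, and the splitting of shifted designs into aliasing classes as in \cite{cdg,source}.

\section{Background \& Preliminaries}\label{sec:background}

\subsection{Multitask Gaussian Processes}

Let $f$ be a centered GP on $\{1,\dots,T\}\times[0,1]^d$ with kernel $K$. We identify a kernel with its integral operator, and write $K\preceq K'$ if $K'-K$ is positive semidefinite. Task $t$ is observed without noise at $N_t$ points, and $N=\sum_tN_t$. We denote the posterior covariance by $\Sigma$ and the posterior variance by $\sigma_t^2(x)=\Sigma((t,x),(t,x))$.

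The posterior variance of a linear functional is the least mean squared error of a linear predictor. The error of a fixed predictor is linear and increasing in $K$. Hence
\begin{equation}\label{eq:concave}
K\mapsto\Sigma\ \text{ is increasing and concave with respect to }\preceq.
\end{equation}
The same holds with observation noise, and adding noise increases $\Sigma$.

\subsection{Shift-Invariant and Digitally-Shift-Invariant Kernels}

Up to a null set, $[0,1]^d$ is a compact group under addition modulo one, and also under binary digitwise addition $\oplus$. The characters $\chi_k$ are the Fourier modes ($k\in\mathbb Z^d$) in the first case and the Walsh functions ($k\in\mathbb N_0^d$) in the second \cite{dick}. Walsh frequencies are added digitwise.

\begin{definition}[Invariant kernel]
A real kernel is invariant with spectrum $(\Lambda_k)$ if
\[
K((t,x),(t',x'))=\sum_k(\Lambda_k)_{tt'}\,\chi_k(x)\overline{\chi_k(x')}
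\]
for $T\times T$ matrices $\Lambda_k\succeq0$ with $\sum_k\tr\Lambda_k<\infty$. It is shift-invariant (SI) in the Fourier case and digitally-shift-invariant (DSI) in the Walsh case.
\end{definition}

Frequencies with $\Lambda_k=0$ are omitted from all sums. The separable kernel $R\otimes Q$ has $\Lambda_k=\lambda_kR$.

\begin{definition}[Product kernel of exponent $p$]\label{def:product}
An invariant input kernel $Q$ is a product kernel of exponent $p>1$ if $\lambda_k=\prod_{j=1}^dw_j(k_j)$ and, for each $j$, the $i$-th largest value of $w_j$ is of exact order $i^{-p}$.
\end{definition}

The SI and DSI kernels of \cite{source} have this form. Their Bernoulli kernels have $w_j(k)\propto|k|^{-2\alpha}$ for $k\ne0$, so $p=2\alpha$. Their DSI kernels combine the spectra $4^{-\mu_1(k)}$ and $2^{-\mu_\alpha(k)}$, $\alpha\in\{2,3,4\}$, where $\mu_\alpha(k)$ sums the positions of the (at most) $\alpha$ leading nonzero binary digits of $k$. At most $2^{a-1}(M-\alpha a+1)^{\alpha-1}$ integers with $\mu_\alpha(k)\le M$ have their $\alpha$-th such digit at position $a$, so $\#\{k:\mu_\alpha(k)\le M\}\asymp2^{M/\alpha}$. Thus $p=\max\{2,\alpha\}$ for the smallest order $\alpha$ present.

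\subsection{Multitask Designs}

\begin{definition}[Shifted nets]\label{def:net}
Let $n=2^m$, and let $g_1,\dots,g_m$ be IID uniform on $[0,1]^d$. The random digital net is $P=\{i_1g_1\oplus\dots\oplus i_mg_m:i\in\{0,1\}^m\}$. Task $t$ is observed on $S_t$ sets $P\oplus\Delta$, where all $S=\sum_tS_t$ shifts $\Delta$ are IID uniform and independent of $P$. Thus $N_t=nS_t$ and $N=nS$.
\end{definition}

The choice $n=1$ is the \emph{IID design}. The designs of \cite{source} use one shift per task.

\section{Exact Multitask Learning Curves}\label{sec:main}

We first give the conditions and the main theorem. We then derive its consequences for transfer, allocation and cost, and two extensions. Proofs are in Section~\ref{sec:proofs}.

\subsection{Multitask Kernels and Design Points}

For summable $\lambda_k\ge0$, not all zero, and $y>0$, define
\[
q_k=\frac{y\lambda_k}{1+y\lambda_k},\qquad \psi(y)=\sum_kq_k,\qquad
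\calE(y)=\sum_{k_1+k_2+k_3+k_4=0}q_{k_1}q_{k_2}q_{k_3}q_{k_4}.
\]
Here $\psi(y)$ is a smoothed count of the frequencies with $\lambda_k\ge1/y$, and $\calE(y)$ is their additive energy. We always have $\calE\le\psi^3$.

\begin{condition}[Kernel]\label{cond:kernel}
The kernel $K$ is invariant, and there are $(\lambda_k)$ as above, $B\ge1$ and $\beta\in(0,1]$ such that
\begin{enumerate}
\item (\textbf{comparable tasks}) $B^{-1}\lambda_kI\preceq\Lambda_k\preceq B\lambda_kI$ for all $k$;
\item (\textbf{polynomial decay}) $\psi(uy)\le Bu^\beta\psi(y)$ for all $y>0$ and $0<u\le1$;
\item (\textbf{small energy}) $\calE(y)=o(\psi(y)^3)$ as $y\to\infty$.
\end{enumerate}
\end{condition}

\begin{condition}[Design]\label{cond:design}
We have $N\to\infty$ and $\liminf N_t/N>0$ for every $t$, and either
\begin{enumerate}
\item (\textbf{IID}) the design is IID, or
\item (\textbf{DSI-NET}) $K$ is DSI and the design consists of shifted nets with $S/\log N\to\infty$.
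\end{enumerate}
\end{condition}

In this section, $\E$ averages over the IID points or over the shifts. Under DSI-NET, limits hold in probability with respect to the net.

\begin{theorem}[Exact learning curve]\label{thm:main}
Under Conditions~\ref{cond:kernel} and~\ref{cond:design}, the equations
\begin{equation}\label{eq:fixed}
\eps_t=\sum_k\Big[\big(\Lambda_k^{-1}+\diag(N_1/\eps_1,\dots,N_T/\eps_T)\big)^{-1}\Big]_{tt},\qquad t=1,\dots,T,
\end{equation}
have a unique positive solution, and for every task $t$,
\begin{equation}\label{eq:limit}
\E\int_{[0,1]^d}\Big|\frac{\sigma_t^2(x)}{\eps_t}-1\Big|\dd x\longrightarrow0.
\end{equation}
\end{theorem}

The next result shows that two input variables suffice for small energy.

\begin{proposition}[Product kernels]\label{prop:product}
A product kernel $Q$ of exponent $p$ satisfies $\psi(y)\asymp y^{1/p}(\log y)^{d-1}$ and $\calE(y)/\psi(y)^3=\calO((\log y)^{-2(d-1)})$ as $y\to\infty$. If $d\ge2$ and $R\succ0$, then $R\otimes Q$ satisfies Condition~\ref{cond:kernel}.
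\end{proposition}

\subsection{Information Transfer and Sample Allocation}

Write $\lambda_{(N)}$ for the $N$-th largest eigenvalue of $Q$, and set $c_p=\big(\frac{\pi/p}{\sin(\pi/p)}\big)^p$.

\begin{corollary}[Closed form]\label{cor:closed}
In Theorem~\ref{thm:main}, suppose that $K=R\otimes Q$, that $\lambda_{(N)}$ is regularly varying with index $-p<-1$, and that $N_t/N\to\theta_t$. Then
\begin{equation}\label{eq:closed}
\eps_t\sim c_p\,N\lambda_{(N)}\,\frac{\theta_t}{\omega_t},\qquad\text{where}\quad
\big[(\Omega^{1/2}R\,\Omega^{1/2})^{1/p}\big]_{tt}=\theta_t\ \text{ for all }t
\end{equation}
determines $\Omega=\diag(\omega_1,\dots,\omega_T)\succ0$ uniquely.

For weights $W=\diag(W_1,\dots,W_T)\succ0$, the leading constant of $\sum_tW_t\eps_t$ is minimized by the allocation
\[
\theta_t\propto\big[(W^{1/2}RW^{1/2})^{1/p}\big]_{tt}.
\]
The weighted error is then asymptotically $(p-1)c_p$ times the least one attainable from any $N$ linear measurements.
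\end{corollary}

If $R$ is a correlation matrix with equal off-diagonal entries and the sample sizes are equal, then $\Omega$ is a multiple of $I$. Hence
\begin{equation}\label{eq:gain}
\frac{\text{multitask error of a task}}{\text{its single-task error}}\longrightarrow\Big(\frac1T\tr R^{1/p}\Big)^p.
\end{equation}
For two tasks with correlation $\rho$ and $p=2$, the limit is $(1+\sqrt{1-\rho^2})/2$. With fixed positive noise, \cite{ashton} found the factor $T^{-1}\tr R^{1/p}$, which tends to one as $p\to\infty$, so that transfer becomes useless for very smooth kernels. Without noise the opposite happens: \eqref{eq:gain} decreases to $(\det R)^{1/T}$.

The DSI kernels of \cite{source} have eigenvalues on geometric grids, which need not vary regularly. For them one uses \eqref{eq:fixed} directly.

\subsection{Complexity Analysis}

Regard each of the $S$ shifts as a separate task with $n$ points. For $K=R\otimes Q$, the equal-size algorithm of \cite{source} then gives the exact posterior weights and log-determinant in $\calO(NS(S+\log N+d))$ work and $\calO(NS)$ storage. With $S\asymp\log N\log\log N$, Theorem~\ref{thm:main} applies at a cost of $N(\log N)^{2+o(1)}$. For smooth kernels, the number of shifts cannot be reduced below order $\log N$.

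\begin{proposition}[Too few shifts]\label{prop:few}
Let $K=R\otimes Q$ with $R\succ0$, where $Q$ is a DSI product kernel of exponent $p>2$, $d\ge2$, and $w_j(k)\ge c_0(1+k)^{-p}$ for some $c_0>0$ and all $j,k$. Suppose that $\liminf N_t/N>0$ for all $t$ and $S\le c\log_2N$ with $c<1-2/p$. Then there is $c'>0$ such that, for large $N$, every choice of net and shifts has $\int\sigma_t^2\ge N^{c'}\eps_t$.
\end{proposition}

This applies to the DSI kernels of orders three and four, and in particular to designs with one shift per task.

\subsection{Extensions for Non-Periodic Kernels and Deterministic Simulators}

For IID designs, invariance of the kernel can be dropped. Call a kernel on $[0,1]$ a \emph{Sobolev kernel of order} $s\in\mathbb N$ \emph{and scale} $\gamma>0$ if its reproducing kernel Hilbert space (RKHS) is a closed subspace of $H^s[0,1]$ containing $H_0^s$, and its squared norm is $\gamma^{-1}\|u^{(s)}\|_2^2$ plus a compact quadratic form. Examples are Brownian motion ($s=\gamma=1$) and the Mat\'ern kernel of smoothness $s-1/2$ with any lengthscale.

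\begin{theorem}[Non-periodic product kernels]\label{thm:nonperiodic}
Let $Q$ be a product of $d\ge2$ Sobolev kernels of order $s$ and scales $\gamma_1,\dots,\gamma_d$. Let $K=R\otimes Q$ with $R\succ0$, and let the design be IID with $N_t/N\to\theta_t>0$. Then \eqref{eq:limit} holds with
\[
\eps_t=c_{2s}\,\gamma_1\cdots\gamma_d\,N\Big(\frac{(\ln N)^{d-1}}{\pi^d(d-1)!\,N}\Big)^{2s}\frac{\theta_t}{\omega_t},
\]
where $\Omega$ is as in \eqref{eq:closed} with $p=2s$.
\end{theorem}

For instance, the Brownian sheet on the unit square, observed at $N$ IID uniform points, has expected integrated squared error asymptotic to $(\ln N)^2/(4\pi^2N)$.

Finally, the data need not come from the model. Let $f$ be a fixed square-integrable function with coefficient vectors $\widehat f_k\in\mathbb C^T$, and put $\Lambda_k'=\widehat f_k\widehat f_k^{\,\dagger}$. Alternatively, let $f$ be a centered process, independent of the design, whose covariance is invariant with spectrum $\Lambda'$; in this case $\E$ also averages over $f$. Write $\eps_t(\Lambda)$ for the solution of \eqref{eq:fixed}.

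\begin{theorem}[Model mismatch]\label{thm:mismatch}
Assume Conditions~\ref{cond:kernel} and~\ref{cond:design}, and $\sup_k\|\Lambda_k'\|/\lambda_k<\infty$, with $\Lambda'_k=0$ where $\lambda_k=0$. The posterior mean $\bar f$ computed from $K$ satisfies
\[
\E\int|f(t,x)-\bar f(t,x)|^2\dd x=\frac{\mathrm d}{\mathrm du}\,\eps_t(\Lambda+u\Lambda')\Big|_{u=0}+o(\eps_t).
\]
\end{theorem}

For one task and a fixed $f$, with $\psi(y)=N$, the derivative equals
\[
\frac{\sum_k(1-q_k)^2|\widehat f_k|^2}{1-N^{-1}\sum_kq_k^2},
\]
the formula obtained by the replica method in \cite{canatar}. For two equally sampled tasks in Corollary~\ref{cor:closed} with $p=2$, true correlation $\rho'>0$ and modeled correlation $\rho>0$, the ratio \eqref{eq:gain} becomes $\frac12\big(1+(1-\rho\rho')/\sqrt{1-\rho^2}\big)$. Transfer is then harmful exactly when $\rho>2\rho'/(1+\rho'^2)$.

\section{Proofs}\label{sec:proofs}

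We prove Theorem~\ref{thm:main} first for a regularized model, in which the large eigenvalues are capped and a little noise is added. A small fraction of the data then removes the cap, and the small eigenvalues supply the noise.

From now on, $\E$ also averages over the net unless we condition on $P$. Constants $c,C>0$ do not depend on $N$. We write $E_t$ for the projection onto task $t$, and $D=\diag(\delta)$ for $\delta\in(0,\infty)^T$.

\subsection{The Mean-Field Equations}\label{sec:equations}

Define $\kappa$ by $\psi(1/\kappa)=N$. Put $\ell_k=\lambda_k/\kappa$, $L_k=\Lambda_k/\kappa$ and $\Psi(u)=\psi(u/\kappa)/N$. The function $\Psi$ is concave and increasing, and
\begin{equation}\label{eq:Psi}
\Psi(1)=1,\qquad\Psi(u)\le Bu^\beta\ \ (u\le1),\qquad\Psi(u)\ge u^\beta/B\ \ (u\ge1).
\end{equation}
Throughout Sections~\ref{sec:equations}--\ref{sec:end} we divide $K$ by $N\kappa$, so that the spectrum is $L_k/N$, and we write $\theta_t=N_t/N$. Define
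\[
e_t(\delta)=\frac1N\sum_k\big[(L_k^{-1}+D)^{-1}\big]_{tt},\qquad F_t(\delta)=\delta_te_t(\delta).
\]
Then \eqref{eq:fixed} reads $F(\delta)=\theta$ with $\eps_t=\theta_t/\delta_t$. Comparability of the tasks gives
\begin{equation}\label{eq:sandwich}
\Psi(\delta_t/B)\le F_t(\delta)\le\Psi(B\delta_t).
\end{equation}

\begin{lemma}[Stability]\label{lem:stable}
The equation $F(\delta)=\theta$ has a unique solution, and it lies in a compact subset of $(0,\infty)^T$ independent of $N$. On every such compact set,
\[
\|\delta-\delta'\|_\infty\le C\,\|F(\delta)-F(\delta')\|_\infty .
\]
\end{lemma}

\begin{proof}
In the variables $\log\delta_t$, the function $N^{-1}\sum_k\log\det(I+DL_k)-\sum_t\theta_t\log\delta_t$ has gradient $F-\theta$. By \eqref{eq:Psi} and \eqref{eq:sandwich}, all zeros of the gradient lie in a fixed cube, and the minimum over a larger cube is interior. This gives existence.

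The Jacobian $(\partial F_t/\partial\log\delta_{t'})$ has nonpositive off-diagonal entries, since $e_t$ is decreasing in every variable. With $A_k=D^{1/2}L_kD^{1/2}$, its $t$-th row sum on a fixed cube is
\[
\frac1N\sum_k\big[A_k(I+A_k)^{-2}\big]_{tt}\ge\frac cN\sum_k\frac{\ell_k}{(1+\ell_k)^2}=c\,\Psi'(1).
\]
By concavity and \eqref{eq:Psi}, $\Psi'(1)$ is bounded away from zero. The Jacobian is therefore uniformly diagonally dominant, and so is its average along any segment. This gives the inequality and uniqueness.
\end{proof}

\subsection{The Regularized Model}

The following lemma is where the additive energy enters.

\begin{lemma}[Leave one out]\label{lem:cavity}
Let $\calK$ be invariant with spectrum $M_k/S$, where $\|M_k\|\le1/a$, and let $\calK(z,z)\le\tau$. Observe task $t$ at $S_t\ge c_0S$ IID uniform points, where $\sum_tS_t\le S$, with independent noise of variance $\xi>0$. Put
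\[
Y=S\sum_{t,t'}\iint\calK((t,x),(t',x'))^4\dd x\dd x',\qquad v_t=\E\sigma_t^2(x),\qquad\delta_t'=\frac{S_t/S}{\xi+v_t}.
\]
Then $v_t$ does not depend on $x$, $\Var\sigma_t^2(x)\le Y/\xi^2$, and, with $D'=\diag(\delta')$,
\[
\Big|v_t-\frac1S\sum_k\big[(M_k^{-1}+D')^{-1}\big]_{tt}\Big|\le C\big(\sqrt Y+1/S\big),
\]
where $C$ depends only on $a,\tau,\xi,c_0$ and $T$.
\end{lemma}

\begin{proof}
The law of the design is shift-invariant, so the law of $\sigma_t^2(x)$ does not depend on $x$. Let $\Sigma_i$ be the posterior covariance without the observation at $z_i=(t_i,x_i)$. Put $\phi_i=\Sigma_i(\cdot,z_i)$ and $s_i=\Sigma_i(z_i,z_i)$. Block inversion of the Gram matrix gives
\begin{equation}\label{eq:loo}
\Sigma=\Sigma_i-\frac{\phi_i\otimes\phi_i}{\xi+s_i},\qquad\qquad
\calK-\Sigma=\sum_i\frac{\calK(\cdot,z_i)\otimes\phi_i}{\xi+s_i}.
\end{equation}

Since $0\preceq\Sigma_i\preceq\calK$, the Schur product theorem gives the same ordering for the pointwise fourth powers. Testing against the constant function yields $\sum_{t,t'}\iint\Sigma_i^4\le Y/S$. The point $x_i$ is uniform and independent of $\Sigma_i$, and the law of $\phi_i(t,x)$ does not depend on $x$. Thus $\E\phi_i(z)^4\le Y/S$ for every $z$. The Efron--Stein inequality and \eqref{eq:loo} now give
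\[
\Var\Sigma(z,z)\le\sum_i\E\big(\Sigma(z,z)-\Sigma_i(z,z)\big)^2\le Y/\xi^2 .
\]
As $s_i$ has the law of $\Sigma_i(z,z)$ for a fixed $z$ in task $t_i$, we also get $\E(s_i-v_{t_i})^2\le4Y/\xi^2$.

We have $\|\calK\|\le1/(aS)$, so both $\|\calK(\cdot,z_i)\|_2^2$ and $\|\phi_i\|_2^2$ are at most $\tau/(aS)$. Replacing every $s_i$ by $v_{t_i}$ in the second identity of \eqref{eq:loo} therefore changes its expectation by $\calO(\sqrt Y)$ in trace norm. Next,
\[
\E[\calK(\cdot,z_i)\otimes\phi_i]=\calK E_{t_i}\E\Sigma_i .
\]
Since $\Sigma_i-\Sigma$ has trace norm $\calO(1/S)$, replacing every $\Sigma_i$ by $\Sigma$ costs a further $\calO(1/S)$ in total. Hence
\[
(I+S\calK D')\,\E\Sigma=\calK+\calO(\sqrt Y+1/S)
\]
in trace norm. The operator $I+S\calK D'$ is conjugate by $(D')^{1/2}$ to an operator $\succeq I$, so its inverse is bounded. Apply the inverse and take the trace against $E_t$.
\end{proof}

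For shifted nets, define $H(k)\in\mathbb F_2^m$ by $\chi_k(g_j)=(-1)^{H(k)_j}$. This is a uniformly random $\mathbb F_2$-linear map. Write $f=\sum_hf_h$, where $f_h$ collects the frequencies with $H(k)=h$. Given the net, these components are independent. The normalized Walsh--Hadamard transform of the data of task $t$ on $P\oplus\Delta$ is the vector $(\sqrt n\,f_h(t,\Delta))_h$, and it preserves white noise. So the model splits into $n$ problems, one for each \emph{fiber} $H^{-1}(h)$, and each has an IID design consisting of the shifts. For an IID design, whether SI or DSI, we have $S=N$ and a single fiber containing all frequencies.

For $a,\xi>0$, the \emph{regularized model} has spectrum $M_k/N$ with $M_k=(L_k^{-1}+aI)^{-1}$, and noise variance $\xi$. Denote its posterior variance by $\widetilde\sigma_t^2$.

\begin{lemma}[Regularized limit]\label{lem:regularized}
Fix small $a,\xi>0$ and $\eta\ge0$, and discard $\lceil\eta S\rceil$ shifts from each task. Then
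\[
\limsup_{N\to\infty}\ \E\int|\widetilde\sigma_t^2(x)-\eps_t|\dd x\le C(a+\xi+\eta),
\]
where $C$ does not depend on $a$, $\xi$ or $\eta$.
\end{lemma}

\begin{proof}
The variance $\widetilde\sigma_t^2$ is the average over $h$ of the posterior variances in the fiber problems, whose spectra are $\mathbf1\{H(k)=h\}M_k/S$. We apply Lemma~\ref{lem:cavity} to a uniformly random $h$. The events $\{H(k)=h\}$ have probability $1/n$. They are three-wise independent, because three distinct points over $\mathbb F_2$ are affinely independent. With $q_k=\ell_k/(1+\ell_k)$ we have $\sum_kq_k=N$ and $\|M_k\|\le\min\{1,Bq_k\}/a$.

First, the prior variance in the fiber is at most $\tau_h=S^{-1}\sum_{H(k)=h}\|M_k\|$. This has mean at most $B/a$ and variance $\calO(1/S)$.

Second, four Walsh frequencies that sum to zero are either distinct or form two equal pairs. Therefore
\[
\E Y\le\frac{T^2(B/a)^4}{S^3}\Big(\frac{\calE(1/\kappa)}{n^3}+\frac{3N^2}{n^2}+\frac Nn\Big)=\calO\Big(\frac{\calE(1/\kappa)}{N^3}+\frac1S\Big)\longrightarrow0 .
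\]
For IID designs the same bound holds with the first term alone.

Third, for fixed $\delta'$, the sum $S^{-1}\sum_{H(k)=h}[(M_k^{-1}+D')^{-1}]_{tt}$ has mean $e_t(\delta'+a\mathbf1)$ and variance $\calO(1/S)$. It is Lipschitz in $\delta'$ with constant $\calO(\tau_h/a)$. So its deviation from the mean tends to zero in probability, uniformly on $[0,1/\xi]^T$.

Lemma~\ref{lem:cavity} now shows that, in probability with respect to $(H,h)$, the fiber's posterior variance concentrates at $v_t$ and
\[
v_t=e_t(\delta'+a\mathbf1)+o(1),\qquad\delta_t'(\xi+v_t)=\theta_t-\eta+o(1).
\]
By \eqref{eq:Psi} and \eqref{eq:sandwich}, these equations confine $\delta'$ to a compact subset of $(0,\infty)^T$ that does not depend on the small parameters. On that set, $e_t(\delta'+a\mathbf1)=e_t(\delta')+\calO(a)$. Hence $F(\delta')=\theta+\calO(a+\xi+\eta)+o(1)$, and Lemma~\ref{lem:stable} gives $v_t=\eps_t+\calO(a+\xi+\eta)+o(1)$. The fiber's posterior variance is at most $\tau_h$, which is bounded in $L^2$, so we may take expectations.
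\end{proof}

\subsection{Removing the Regularization}\label{sec:end}

The next lemma shows that a small sample caps the large eigenvalues. It adapts the argument of \cite{rpc}.

\begin{lemma}[Capping]\label{lem:cap}
Let $\calK$ be a bounded multitask kernel and $\calK_y=\calK(I+y\calK)^{-1}$. Suppose that, for some summable $\nu_k\ge0$ and $A\ge1$,
\[
\sup_z\calK_y(z,z)\le b(y):=A\sum_k\frac{\nu_k}{1+y\nu_k}\qquad\text{for all }y\ge0 .
\]
If each task is observed at $j\ge2A\sum_k\log(1+y\nu_k)$ IID uniform points, then $\E\Sigma\preceq\calK_y$.
\end{lemma}

\begin{proof}
Suppose that a prior $G$ has diagonal at most $b$. One uniform observation of task $t$ leaves the expected posterior covariance
\[
G-\int\frac{G(\cdot,(t,x))\otimes G(\cdot,(t,x))}{G((t,x),(t,x))}\dd x\ \preceq\ G-\frac{GE_tG}b\ \preceq\ \Big(G^{-1}+\frac{E_t}b\Big)^{-1}.
\]
The last expression means $G^{1/2}(I+X)^{-1}G^{1/2}$ with $X=G^{1/2}E_tG^{1/2}/b$, and we used $I-X\preceq(I+X)^{-1}$. By \eqref{eq:concave} and Jensen's inequality, this bound can be iterated. After $j$ rounds of one point per task, $\E\Sigma\preceq\calK_{y_j}$, where $y_0=0$ and $y_{j+1}=y_j+1/b(y_j)$.

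Each term $\nu_k/(1+y_j\nu_k)$ is at most $b(y_j)$, so it loses at most half its value in one round. Thus $b(y_{j+1})\ge b(y_j)/2$, and each round adds at least $1/2$ to $\int_0^{y_j}b=A\sum_k\log(1+y_j\nu_k)$. It follows that $y_j\ge y$.
\end{proof}

To use this in all fibers at once, we need a weighted form of the load bound for linear hashing in \cite{jkz}.

\begin{lemma}[Fiber loads]\label{lem:load}
For summable $\zeta_k\ge0$,
\[
\E\Big(\max_h\sum_{H(k)=h}\log(1+\zeta_k)-\log n\Big)_+\le\frac1n\sum_k\zeta_k .
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may assume that $\zeta$ has finite support. Let $U_m(h)=\prod_{H(k)=h}(1+\zeta_k)$ and $\Phi_m=2^{-m}\sum_hU_m(h)\ge1$. The left side is at most $\E\log\Phi_m$.

A random linear map to $\mathbb F_2^m$ is obtained by composing one to $\mathbb F_2^{m+1}$ with a surjection whose kernel $\{0,v\}$ is uniformly random. Then
\[
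\Phi_m=2^{-m-1}\sum_hU_{m+1}(h)\,U_{m+1}(h+v).
\]
The average of this expression over all $v$ is $\Phi_{m+1}^2$, and it is largest at $v=0$. So its average over $v\ne0$ is at most $\Phi_{m+1}^2$. By Jensen's inequality, $2^m\E\log\Phi_m$ is nondecreasing in $m$.

Finally, $2^m\log\Phi_m\le\sum_h(U_m(h)-1)$. This sum is at most $\prod_k(1+\zeta_k)$. It equals $\sum_k\zeta_k$ when $H$ is injective on the support, an event whose probability tends to one as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence and uniqueness follow from Lemma~\ref{lem:stable}, which also gives $\eps_t\asymp1$ in the present normalization.

\emph{Upper bound.} Let $\zeta_k=(1+a\ell_k)^{\beta/2}-1$. For all $y\ge0$,
\[
(1+y)^{\beta/2}-1\le C\int_0^1\frac{uy}{1+uy}\,u^{-1-\beta/2}\dd u ,
\]
since both sides are of order $\min\{y,y^{\beta/2}\}$. With \eqref{eq:Psi}, this gives $\sum_k\zeta_k\le Ca^\beta N$. Now apply Lemma~\ref{lem:load}, which is trivial for $n=1$, and use $\log n=o(S)$. For fixed $\eta>0$ and large $N$, the net satisfies
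\begin{equation}\label{eq:goodnet}
2B\max_h\sum_{H(k)=h}\log(1+a\ell_k)\le\eta S
\end{equation}
with probability at least $1-Ca^\beta/\eta$.

On this event, apply Lemma~\ref{lem:cap} in each fiber to the first $\lceil\eta S\rceil$ shifts of each task, with $A=B$, $\nu_k=\ell_k/S$ and $y=aS$. The expected posterior covariance after these shifts is dominated by the kernel with spectrum $M_k/N$. The remaining shifts are independent of the first ones. By \eqref{eq:concave}, and because noise increases variances,
\[
\E\Big[\int\sigma_t^2\,\Big|\,P\Big]\le\E\Big[\int\widetilde\sigma_t^2\,\Big|\,P\Big],
\]
where $\widetilde\sigma_t^2$ uses only the remaining shifts. Apply Lemma~\ref{lem:regularized} and Markov's inequality, choosing first $\eta$ and then $a$ and $\xi$ small. We obtain
\begin{equation}\label{eq:upper}
\Big(\E\Big[\int\sigma_t^2\,\Big|\,P\Big]-\eps_t\Big)_+\longrightarrow0\quad\text{in probability.}
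\end{equation}

\emph{Lower bound.} Fix small $a,\eta>0$ and $b\ge1$. Let $f_1$ and $f_2$ be independent GPs with spectra
\[
\frac{1-\eta}N\,M_k\qquad\text{and}\qquad\frac\eta{BN}\,\frac{\ell_k}{1+b\ell_k}\,I .
\]
These sum to at most $L_k/N$. So $\sigma_t^2$ is at least the posterior variance of $f_1+f_2$ given its values $\mathcal D$ on the design. The variance of $f_1$ is at most $B/a$. That of $f_2$ is $\tau=\eta\Psi(b)/(Bb)$, which lies in $[\eta/(Bb),\eta]$. Thus
\[
\sigma_t^2(x)\ge\Var\big(f_1(t,x)\mid\mathcal D\big)-2\sqrt{B\eta/a}.
\]

Let $G$ be the Gram matrix of $f_2$ on the design. The difference of any two distinct design points is uniform, so Parseval's identity gives
\[
\E\|G-\tau I\|_F^2\le N^2\,\tau\,\frac\eta{BbN}=\frac{N\tau^2}{\Psi(b)} .
\]
Hence the number $J$ of eigenvalues of $G$ below $\tau/2$ satisfies $\E J\le4N/\Psi(b)$.

Add to $\mathcal D$ independent Gaussian noise of variance $\tau/2$ in these $J$ eigendirections. The data are then the values of $f_1$ plus noise with covariance $\succeq\xi I$, where $\xi=\eta/(2Bb)$. So the posterior variance of $f_1$ becomes at least $(1-\eta)\widetilde\sigma_t^2$, with no shifts discarded. Revealing the added noise lowers the posterior covariance by a positive operator of rank at most $J$. That operator is dominated by the prior covariance of $f_1$, so its norm is at most $1/(aN)$ and its trace is at most $J/(aN)$. Lemma~\ref{lem:regularized} and \eqref{eq:Psi} now give
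\[
\limsup_{N\to\infty}\ \E\int(\eps_t-\sigma_t^2)_+\le C(a+\eta)+\frac{4B}{ab^\beta}+2\sqrt{B\eta/a}.
\]
Letting $b\to\infty$, then $\eta\to0$, then $a\to0$ shows that the left side is zero.

Since $|\sigma_t^2-\eps_t|=(\sigma_t^2-\eps_t)+2(\eps_t-\sigma_t^2)_+$, this and \eqref{eq:upper} prove \eqref{eq:limit}.
\end{proof}

\subsection{Product Kernels, Allocation and Cost}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
In each coordinate, rank the frequencies by decreasing $w_j$, and let block $a\ge0$ contain the ranks in $[2^a,2^{a+1})$. Write $y=2^{ps}$ with $s\ge1$. On the product block $\boldsymbol a\in\mathbb N_0^d$, with $|\boldsymbol a|=\sum_ja_j$, we have $q_k\asymp\bar q_{\boldsymbol a}:=\min\{1,2^{p(s-|\boldsymbol a|)}\}$. Since $p>1$,
\[
\psi(y)\asymp\sum_{\boldsymbol a}2^{|\boldsymbol a|}\bar q_{\boldsymbol a}\asymp s^{d-1}2^s .
\]
Also $\psi(y)\asymp y$ for bounded $y$. So polynomial decay holds with $\beta=1/p$.

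Consider four blocks in one coordinate, with index sum $\varsigma$ and range $\varrho$ (the largest index minus the smallest). In a quadruple with sum zero, the entry from the largest block is determined by the other three. The largest index is at least $(\varsigma+\varrho)/4$, so there are at most $2^{3\varsigma/4-\varrho/4}$ such quadruples. With $V_{\boldsymbol a}=\bar q_{\boldsymbol a}2^{3|\boldsymbol a|/4}$, this gives
\[
\calE(y)\le C\sum_{\boldsymbol a^1,\dots,\boldsymbol a^4}V_{\boldsymbol a^1}\cdots V_{\boldsymbol a^4}\,2^{-\sum_j\varrho_j/4}\le C\sum_{\boldsymbol a}V_{\boldsymbol a}^4\le Cs^{d-1}2^{3s}.
\]
The middle step bounds the product by the mean of the fourth powers, and then sums the geometric factor over the other three indices. Dividing by $\psi(y)^3$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
The counting function $\mathcal N(y)=\#\{k:\lambda_k\ge1/y\}$ is regularly varying with index $1/p$. Therefore
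\[
\psi(y)=\int_0^\infty\frac{\mathcal N(uy)}{(1+u)^2}\dd u\sim c_p^{1/p}\,\mathcal N(y).
\]
Thus $\kappa\sim c_p\lambda_{(N)}$ and $\Psi(u)\to u^{1/p}$, locally uniformly. Since $F_t(\delta)=[\Psi(D^{1/2}RD^{1/2})]_{tt}$, passing to the limit in Lemma~\ref{lem:stable} gives \eqref{eq:closed} and the uniqueness of $\Omega$.

Let $Z(\omega)=\tr(\Omega^{1/2}R\Omega^{1/2})^{1/p}=\tr(R^{1/2}\Omega R^{1/2})^{1/p}$. This function is concave and homogeneous of degree $1/p$, so $Z^p$ is concave and homogeneous of degree one. At the solution of \eqref{eq:closed}, we have $Z=1$ and $\theta_t/\omega_t=\partial Z^p/\partial\omega_t$. Concavity gives
\[
\sum_tW_t\,\theta_t/\omega_t\ge Z(W_1,\dots,W_T)^p,
\]
with equality when $\Omega\propto W$. This is the stated allocation.

The least weighted error from $N$ linear measurements is the sum of all but the $N$ largest eigenvalues of $(W^{1/2}RW^{1/2})\otimes Q$. These eigenvalues have counting function asymptotic to $Z(W_1,\dots,W_T)\,\mathcal N$. The sum is therefore asymptotic to $Z(W_1,\dots,W_T)^pN\lambda_{(N)}/(p-1)$.
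\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
We use the aliasing argument of \cite{bkuv}. The net and shifts generate a group of order at most $n2^S\le N^{1+c}$. By the pigeonhole principle, some frequency $(k_1,k_2,0,\dots,0)\ne0$ with $k_1,k_2\le2N^{(1+c)/2}$ has a character that is trivial on this group. The function $u(x)=\chi_{k_1}(x_1)-\chi_{k_2}(x_2)$ then vanishes at every design point. It has $\|u\|_2^2=2$, and its squared RKHS norm is $\calO(N^{(1+c)p/2})$.

Since $\sigma_t^2(x)\ge R_{tt}\,u(x)^2/\|u\|_Q^2$, the error is at least of order $N^{-(1+c)p/2}$. On the other hand, $\eps_t\asymp N\kappa=N^{1-p+o(1)}$ by Lemma~\ref{lem:stable} and Proposition~\ref{prop:product}. The claim follows because $(1+c)p/2<p-1$.
\end{proof}

\subsection{Proofs of the Extensions}

We use the following standard fact on tensor products; see \cite{karol}. If $d$ operators have ordered eigenvalues asymptotic to $\Gamma_ji^{-p}$, then their tensor product has
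\begin{equation}\label{eq:tensor}
\lambda_{(N)}\sim\Gamma_1\cdots\Gamma_d\,\Big(\frac{(\ln N)^{d-1}}{(d-1)!\,N}\Big)^p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nonperiodic}]
Let $Q_j$ be the $j$-th factor of $Q$. Let $Q_j^\circ$ be the SI kernel with spectrum $1$ at $k=0$ and $\gamma_j(2\pi|k|)^{-2s}$ elsewhere. Fix $\eta>0$ and a smooth function $\varphi$ with $0\le\varphi\le1$, compactly supported in $(0,1)$ and equal to one on $[\eta,1-\eta]$.

Multiplication by $\varphi$ maps each of the RKHSs of $Q_j$ and $Q_j^\circ$ into the other. By the Leibniz rule, $\|\varphi u\|^2\le\|u\|^2+(\text{a compact form})$ in both directions, so both maps have essential norm at most one. Composing with the projection of the periodic space onto the frequencies $|k|\ge k_0$ therefore gives maps of squared norm less than $1+\eta$, once $k_0$ is large. Let $Q_j^-$ be $Q_j^\circ$ with the eigenvalues at $|k|<k_0$ removed, and let $Q_j^+$ be $Q_j^\circ$ with those eigenvalues made sufficiently large. Then
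\[
\varphi(x)\varphi(x')\,Q_j^-(x,x')\preceq(1+\eta)\,Q_j(x,x'),\qquad
\varphi(x)\varphi(x')\,Q_j(x,x')\preceq(1+\eta)\,Q_j^+(x,x').
\]
These inequalities are preserved by tensor products. The data of a windowed process are determined by those of the original process. Hence, on $[\eta,1-\eta]^d$, the posterior variances for the three product kernels satisfy
\[
(1+\eta)^{-d}\sigma_{t,-}^2\le\sigma_t^2\le(1+\eta)^d\sigma_{t,+}^2 .
\]
By \eqref{eq:tensor} with $\Gamma_j=\gamma_j\pi^{-2s}$, Proposition~\ref{prop:product} and Corollary~\ref{cor:closed}, both $\sigma_{t,\pm}^2$ satisfy \eqref{eq:limit} with the stated $\eps_t$.

It remains to bound the variance near the boundary. Let $\lambda_k$, $\psi$ and $\kappa$ refer to $\prod_jQ_j^\circ$. There is a linear extension operator from $[0,1]$ to functions of period three that is bounded in both $L^2$ and $H^s$. Taking its tensor power and applying the Cauchy--Schwarz inequality to the Fourier series gives
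\[
|u(x)|^2\le C\sum_k\frac{\lambda_k}{1+y\lambda_k}\,\big(\|u\|_Q^2+y\|u\|_2^2\big)\qquad\text{for all }y\ge0 .
\]
Thus Lemma~\ref{lem:cap} applies to $K$ with $\nu_k=\lambda_k$ and a constant $A$. Polynomial decay gives $\sum_k\log(1+y\lambda_k)=\int_0^1\psi(uy)u^{-1}\dd u\le C\psi(y)$, so we may take $y=c/\kappa$. Then $\E\sigma_t^2(x)\le CN\kappa\le C\eps_t$ everywhere, with constants independent of $\eta$. The upper limit of the left side of \eqref{eq:limit} is therefore $\calO(\eta)$, and $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mismatch}]
Here expectations are conditional on the net. If $f$ is fixed, shifting it by an independent uniform vector gives a process with second-moment spectrum $\Lambda'$. This does not change the expected error, since the law of the design is shift-invariant. In both cases, then, the expected error $\mathcal R$ is that of the predictor for $\Lambda$ applied to a process with spectrum $\Lambda'$.

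For small $|u|$, the spectrum $\Lambda+u\Lambda'$ satisfies Condition~\ref{cond:kernel}. Let $V(u)=\E\int\sigma_t^2$ for this spectrum. The error of a fixed predictor is linear in the covariance, so $V(u)\le V(0)+u\mathcal R$ for both signs of $u$. For $u>0$ we obtain
\[
\frac{V(u)-V(0)}u\le\mathcal R\le\frac{V(0)-V(-u)}u .
\]
By Theorem~\ref{thm:main}, $V(u)=\eps_t(\Lambda+u\Lambda')+o(\eps_t)$ for each fixed $u$.

The derivatives of $F$ in $(\delta,u)$ up to order two are bounded uniformly in $N$, since the $k$-th summand contributes $\calO(N^{-1}\ell_k/(1+\ell_k))$. By the proof of Lemma~\ref{lem:stable}, the Jacobian in $\delta$ has a uniformly bounded inverse. Implicit differentiation shows that $u\mapsto\eps_t(\Lambda+u\Lambda')$ has second derivative $\calO(\eps_t)$. Letting $N\to\infty$ and then $u\to0$ completes the proof.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

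The mean-field learning curve of Ashton and Sollich is asymptotically exact for noise-free MTGPs with product kernels in two or more variables. It gives the gain from transfer and the best allocation of samples. For DSI kernels, a fast MTGP attains this curve once its tasks share slightly more than $\log N$ shifts of a random net.

Our results are asymptotic, and the energy bound suggests that convergence is only logarithmic in $N$. They assume fixed hyperparameters and sample sizes of the same order. We have shown that the optimally allocated error is within the factor $(p-1)c_p$ of the best linear measurements, which is $\pi^2/4$ for $p=2$. We have not shown that this factor is the smallest possible for point evaluations. Extensions to scrambled Sobol' points and to shifted rank-$1$ lattices also remain open.

\begin{thebibliography}{99}\small

\bibitem{ashton} S.~R.~F. Ashton and P.~Sollich, \emph{Learning curves for multi-task Gaussian process regression}, in Advances in Neural Information Processing Systems 25, 2012; arXiv:1211.0439.

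\bibitem{bonilla} E.~V. Bonilla, K.~M.~A. Chai, and C.~K.~I. Williams, \emph{Multi-task Gaussian process prediction}, in Advances in Neural Information Processing Systems 20, 2007.

\bibitem{bkuv} G.~Byrenheid, L.~K\"ammerer, T.~Ullrich, and T.~Volkmer, \emph{Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness}, Numer. Math., 136 (2017).

\bibitem{cdg} M.~Cai, J.~Dick, and T.~Goda, \emph{A lattice algorithm with multiple shifts for function approximation in Korobov spaces}, arXiv:2511.09071, 2025.

\bibitem{canatar} A.~Canatar, B.~Bordelon, and C.~Pehlevan, \emph{Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks}, Nat. Commun., 12 (2021).

\bibitem{chai} K.~M.~A. Chai, \emph{Generalization errors and learning curves for regression with multi-task Gaussian processes}, in Advances in Neural Information Processing Systems 22, 2009.

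\bibitem{rpc} Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber, \emph{Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations}, Comm. Pure Appl. Math., 78 (2025).

\bibitem{cheng} C.~Cheng and A.~Montanari, \emph{Dimension free ridge regression}, Ann. Statist., 52 (2024).

\bibitem{dick} J.~Dick and F.~Pillichshammer, \emph{Digital Nets and Sequences}, Cambridge University Press, 2010.

\bibitem{dung} Dinh D\~ung, \emph{Optimal sampling recovery of functions with mixed smoothness}, arXiv:2612.06814, 2026.

\bibitem{dku} M.~Dolbeault, D.~Krieg, and M.~Ullrich, \emph{A sharp upper bound for sampling numbers in $L_2$}, Appl. Comput. Harmon. Anal., 63 (2023).

\bibitem{jkz} M.~Jaber, V.~M. Kumar, and D.~Zuckerman, \emph{Linear hashing is optimal}, arXiv:2505.14061, 2025.

\bibitem{karol} A.~Karol', A.~Nazarov, and Ya.~Nikitin, \emph{Small ball probabilities for Gaussian random fields and tensor products of compact operators}, Trans. Amer. Math. Soc., 360 (2008).

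\bibitem{knu} B.~K\"a{\ss}emodel, S.~Neumayer, and T.~Ullrich, \emph{Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$}, arXiv:2612.04302, 2026.

\bibitem{misiakiewicz} T.~Misiakiewicz and B.~Saeed, \emph{A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator}, arXiv:2403.08938, 2024.

\bibitem{nordio} A.~Nordio, C.-F. Chiasserini, and E.~Viterbo, \emph{Reconstruction of multidimensional signals from irregular noisy samples}, IEEE Trans. Signal Process., 56 (2008).

\bibitem{ritter} K.~Ritter, \emph{Average-Case Analysis of Numerical Problems}, Lecture Notes in Mathematics 1733, Springer, 2000.

\bibitem{silverstein} J.~W. Silverstein and Z.~D. Bai, \emph{On the empirical distribution of eigenvalues of a class of large dimensional random matrices}, J. Multivariate Anal., 54 (1995).

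\bibitem{sollich} P.~Sollich, \emph{Learning curves for Gaussian processes}, in Advances in Neural Information Processing Systems 11, 1999.

\bibitem{source} A.~G. Sorokin, P.~Robbe, Y.-C. Liu, S.~Mak, and F.~J. Hickernell, \emph{Fast multitask Gaussian processes, with application to surrogate modeling of the quark-gluon plasma}, arXiv:2603.16014, 2026.

\bibitem{wozniakowski} H.~Wo\'zniakowski, \emph{Average case complexity of linear multivariate problems II: Applications}, J. Complexity, 8 (1992).

\bibitem{xia} J.~Xia and M.~Xiong, \emph{On a question of Babadi and Tarokh}, IEEE Trans. Inform. Theory, 60 (2014).

\end{thebibliography}

\end{document}
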